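# Exact Finite-Horizon Planning with Participation Constraints Is PSPACE-Complete for Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In planning with participation constraints, a principal controls a finite-horizon Markov decision process and must keep an agent from walking away. Optimal randomized policies can be computed in polynomial time. Zhang, Cheng, and Conitzer asked what happens when the policy must be deterministic, and later proved NP-hardness. We show that the exact problem, over history-dependent deterministic policies, is PSPACE-complete. This holds even when the only decision is when to stop, all chance moves are fair coin flips, and all rewards lie in $\{-1,0,1\}$. Such instances have definitive decisions, so the randomized problem takes nearly quadratic time on them. On such instances with $n$ states, an optimal deterministic policy can need $2^{\Omega(n/\log^3 n)}$ memory states, while $2^n$ always suffice.

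We also locate the source of the hardness. With fair coins and a fixed number of opportunities to leave, the problem is NP-complete. With arbitrary rational probabilities, one opportunity already makes it PSPACE-complete. As an application, exact optimal commitment without correlation is PSPACE-hard in two-player turn-taking acyclic stochastic games.

## 1 Introduction

Consider a firm that runs a training program. After each review, the firm either keeps the trainee or ends the program. The trainee can resign whenever the rest of the program is worth less to him than his outside option. The firm (the *principal*) wants to announce a rule that is best for her among those under which the trainee (the *agent*) always wants to stay.

This is an instance of *planning with participation constraints*, introduced by Zhang, Cheng, and Conitzer (2022a). It has what they call *definitive decisions*: in each state, at most one action lets the process go on. For such instances their algorithm finds an exactly optimal policy in nearly quadratic time.

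That policy is generally randomized, so two trainees with identical records may be treated differently. The firm may be unable to use it, for two reasons:

- Its own rules may require that equal records lead to equal decisions.
- The agent stays because of what he has been promised. He can detect a violation of a deterministic rule, but one run of the process does not reveal the odds of a lottery.

Zhang, Cheng, and Conitzer (2022a) list the deterministic case among their open questions. In later work (2022b), they solve the general randomized problem in polynomial time and show that the deterministic one is NP-hard, by a reduction from knapsack.

One might expect knapsack to be the whole difficulty. There is one agent, the state is fully observed, and both parties care only about expected total reward. We show that the problem is much harder. Repeated participation constraints can force the principal to remember a long sequence of coin flips, and to play an arbitrary quantifier game against them.

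### 1.1 Our Results

All our results concern acyclic Markov decision processes (MDPs) and history-dependent policies. Our main lower bounds hold for *simple stopping problems*. In these, the only actions are to continue and to quit, every chance move is a fair coin flip, and every reward is in $\{-1,0,1\}$.

- *Deciding whether a feasible deterministic policy achieves a given utility is PSPACE-complete, even for simple stopping problems. So is deciding whether randomization helps at all in a simple stopping problem.*

Theorem 7 is the formal statement. Standard rounding gives an additive $\varepsilon$-approximation in time polynomial in the input size and $1/\varepsilon$ (Proposition 2). The theorem shows that $1/\varepsilon$ cannot be improved to $\log(1/\varepsilon)$ unless P = PSPACE. Our second lower bound is unconditional (Theorem 8).

- *There are simple stopping problems with $n$ states in which every optimal deterministic policy needs $2^{\Omega(n/\log^3 n)}$ memory states. Storing the entire history takes at most $2^n$.*

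To explain these bounds, we limit the agent to $\kappa$ opportunities to leave along any trajectory. A single opportunity at the start gives an ordinary constrained MDP with one constraint.

- *With fair coins and input length $N$, memory $N^{O(\kappa)}$ suffices for an optimal deterministic policy, and the exponent must grow linearly with $\kappa$ (Theorems 9 and 10).*
- *With arbitrary rational probabilities, the problem is PSPACE-complete even if the agent can leave only at the start (Theorem 11).*

Together, these results give the following classification of the exact deterministic problem.

| | fixed $\kappa\ge1$ | unrestricted $\kappa$ |
|---|---|---|
| fair coins | NP-complete | PSPACE-complete |
| rational probabilities | PSPACE-complete | PSPACE-complete |

Our construction also applies to a setting in which the principal may randomize (Theorem 12).

- *In two-player turn-taking acyclic stochastic games without correlation, it is PSPACE-hard to decide whether the leader has a commitment that achieves a given utility. This holds for both pure and randomized commitments.*

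### 1.2 Related Work

To our knowledge, the strongest earlier lower bound for our problem is the NP-hardness result of Zhang, Cheng, and Conitzer (2022b, Claim 1). Gan and Mandal (2026) study constraints imposed after every history in discounted MDPs, and prove NP-hardness of approximation for stationary policies. For constrained and multi-objective MDPs, NP-hardness results for deterministic policies are given by Feinberg (2000) and Delgrange et al. (2020). McMahan (2024) gives an approximation scheme for deterministic policies under one constraint, and Proposition 2(b) uses the same kind of rounding.

PSPACE-hardness is known for acyclic MDPs with many objectives (Randour, Raskin, and Sankur 2015). It is also known when the payoff depends on the reward accumulated so far, as with budget probabilities (Haase and Kiefer 2015) and conditional expectations (Baier et al. 2017). Our problem has only two additive utilities. Like these works, we let coins play the universal quantifiers, an idea that goes back to Papadimitriou (1985).

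Technically, the closest work concerns circuits over sets of numbers (McKenzie and Wagner 2007) and branching vector addition systems. The sum circuits of Section 3.1 are essentially acyclic one-dimensional systems of the latter kind. Figueira et al. (2017) proved that reachability in dimension one is PSPACE-complete when updates are written in binary. The insight that branching addition with nonnegativity tests is this powerful is therefore theirs. We contribute the embedding into stopping problems, and a self-contained, linear-size encoding of conditional expectation constraints, on which our memory lower bounds rest. Our upper bound for few exits uses an exchange argument of Eisenbrand and Shmonin (2006).

For commitment in games, Letchford and Conitzer (2010) prove NP-hardness on perfect-information trees with chance moves, and Bošanský et al. (2015) give approximation schemes for such trees. Letchford et al. (2012) give hardness results for discounted stochastic games. With extensive-form correlation, two-player turn-taking acyclic games can be solved in polynomial time (Zhang, Cheng, and Conitzer 2023).

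## 2 Preliminaries

**The environment.** There is a set $\mathcal S$ of $n$ states, including $s_{\rm init}$ and $s_{\rm term}$. Every state other than $s_{\rm term}$ has a nonempty finite set of actions. Playing $a$ in $s$ gives the agent $r_A(s,a)$ and the principal $r_P(s,a)$, and leads to $s'$ with probability $P(s,a,s')$. Transitions are acyclic. All numbers are rationals written in binary, and $N$ is the input length. In pairs of rewards or utilities, the agent comes first. An MDP has *fair coins* if each transition is either deterministic or uniform on two states.

**Policies and participation.** A policy $\pi$ maps a history $h$ and a current state $s$ to a distribution over actions. It is *deterministic* if all these distributions are point masses. The expected onward utilities are $u_A^\pi(h,s)$ and $u_P^\pi(h,s)$, and we omit the arguments at the start of the process.

The agent may leave in a set $\mathcal E\subseteq\mathcal S$ of *exit states*. A policy is *feasible* if $u_A^\pi(h,s)\ge0$ whenever $s\in\mathcal E$ and $(h,s)$ is reached with positive probability. Unless stated otherwise, $\mathcal E=\mathcal S$, as in the original model. (That model also constrains unreachable histories. This makes no difference, since the principal can quit there.) The *exit depth* is the largest number of nonterminal exit states on a path.

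The problem DETPLAN asks, given an instance and a rational $\theta$, whether some feasible deterministic policy has $u_P^\pi\ge\theta$. An *optimal deterministic policy* maximizes $u_P^\pi$ among feasible deterministic policies.

**Memory.** A *controller* has a finite set $Q$ of memory states, one of which is initial. It chooses an action as a function of its memory state and the current state. It updates its memory as a function of these and the next state. A deterministic policy *needs memory $K$* if every controller that implements it has $|Q|\ge K$.

**Definition 1** (Simple stopping problems). *A simple stopping problem is a fair-coin MDP with two actions in each nonterminal state. The action* quit *has rewards $(0,0)$ and leads to $s_{\rm term}$. The action* continue *has rewards in $\{-1,0,1\}^2$.*

These problems have definitive decisions, so their randomized optimum can be computed in $O(n^2\log n)$ time (Zhang, Cheng, and Conitzer 2022a, Lemma 6). The following routine upper bounds are the benchmarks for our lower bounds.

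**Proposition 2.**

*(a) DETPLAN is in PSPACE, for every exit set.*

*(b) Suppose $|r_P|\le1$ and a feasible deterministic policy exists. Then a feasible controller within an additive $\varepsilon$ of the optimal deterministic policy can be computed in time $\mathrm{poly}(N,1/\varepsilon)$.*

*(c) In a simple stopping problem, every deterministic policy has a controller with at most $2^n$ memory states.*

*Proof.* (a) Let $D$ be the product of all denominators in the input. Every onward utility of a deterministic policy is a multiple of $D^{-n}$ and has polynomially many bits.

An alternating machine guesses a utility pair $(x,y)$ for $s_{\rm init}$ with $y\ge\theta$. At a state $s$, it checks $x\ge0$ if $s\in\mathcal E$. It guesses an action and a pair for each successor, and checks that $(x,y)$ equals the reward plus the expected successor pair. It then branches universally to the successors. At $s_{\rm term}$ it accepts if the pair is $(0,0)$. This takes alternating polynomial time, which equals PSPACE (Chandra, Kozen, and Stockmeyer 1981).

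(b) Let $\delta=\varepsilon/n^2$. To *trim* a list of pairs $(x,y)$, keep one pair of largest $x$ for each value of $\lfloor y/\delta\rfloor$. We compute a list $L_s$ for each state, working backward from $L_{s_{\rm term}}=\{(0,0)\}$.

For each action $a$ at $s$, start with its reward pair and add the sets $P(s,a,s')L_{s'}$ one successor at a time, trimming after each addition. Take the union over actions, remove the pairs with $x<0$ if $s\in\mathcal E$, and trim again.

Trimming costs the agent nothing and costs the principal at most $n\delta$ per step of the process, so at most $\varepsilon$ in total. Trimmed lists have size $O(n/\delta)$. The stored pairs, with pointers to the actions and pairs that produced them, form the controller.

(c) A deterministic policy reaches fewer than $2^n$ histories. ∎

## 3 Lower Bounds for Simple Stopping Problems

**Overview.** We arrange that the two parties share a total utility of at most 2. The principal gets all of it only if the agent's utility is exactly zero. We then read the agent's onward utility as a long binary number, with one block of digits for each equation we want to enforce.

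A participation constraint shows that the error in the leading blocks is nonnegative after every history. Since the agent's overall utility is zero, these errors also average to zero, so all of them vanish. Section 3.1 builds the arithmetic, and Section 3.2 turns this argument into a general encoding. Sections 3.3 and 3.4 apply it.

### 3.1 From Sum Circuits to Stopping Problems

**Definition 3** (Sum circuits). *A sum circuit is a rooted directed acyclic graph with four kinds of gates:*

- *a* constant, *which is $0$ or $\pm2^e$ for an integer $e\ge0$;*
- *a* sum *of two distinct children;*
- *an* option, *whose only child computes a number $\gamma\ge0$ using only sums and constants;*
- *a* check, *which has one child.*

*The root is a check. For each gate $g$, all paths from the root to $g$ must pass the same number $d(g)$ of sum gates before $g$. The size of the circuit is the number of gates plus the largest exponent $e$.*

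To evaluate a circuit, unfold it into a tree. An *evaluation* chooses $\alpha\in\{0,1\}$ separately at each option node of the tree, and gives that node the value $\alpha\gamma$. Sum nodes add the values of their children, and check nodes copy the value of their child. An evaluation is *accepting* if every check node has a nonnegative value and the root has value zero. A *fractional* evaluation allows $\alpha\in[0,1]$.

**Lemma 4.** *Given a sum circuit of size $\sigma$, one can construct in polynomial time a simple stopping problem with $O(\sigma)$ states such that:*

*(i) every feasible policy, even a randomized one, has $u_P\le2$;*

*(ii) feasible deterministic policies with $u_P=2$ correspond to accepting evaluations;*

*(iii) every accepting fractional evaluation gives a feasible randomized policy with $u_P=2$.*

*The same holds if the exit set is reduced to one designated state for each check gate.*

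*Proof.* We use a state $\langle v\rangle$ for each $v\in\{0\}\cup\{\pm2^{-i}:0\le i\le\sigma\}$, a state $[g]$ for each gate, and some primed auxiliary states. The table specifies the action *continue*. The children of $g$ are $g_1$ and, for a sum, $g_2$. Two listed successors are equally likely. The last column is a potential used in the analysis.

| state | rewards | successors | $\Phi$ |
|---|---|---|---|
| $\langle0\rangle$ | $(1,1)$ | $s_{\rm term}$ | 2 |
| $\langle1\rangle$ | $(1,0)$ | $\langle1\rangle'$ | 2 |
| $\langle1\rangle'$ | $(1,0)$ | $s_{\rm term}$ | 1 |
| $\langle-1\rangle$ | $(0,1)$ | $\langle-1\rangle'$ | 2 |
| $\langle-1\rangle'$ | $(0,1)$ | $s_{\rm term}$ | 1 |
| $\langle\pm2^{-i}\rangle$, $i\ge1$ | $(0,0)$ | $\langle\pm2^{1-i}\rangle$, $\langle0\rangle$ | 2 |
| $[g]$, constant $c$ | $(0,0)$ | $\langle c\,2^{d(g)-\sigma}\rangle$ | 2 |
| $[g]$, sum | $(0,0)$ | $[g_1]$, $[g_2]$ | 2 |
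| $[g]$, check | $(1,-1)$ | $[g]'$ | 2 |
| $[g]'$, check | $(-1,1)$ | $[g_1]$ | 2 |
| $[g]$, option | $(1,1)$ | $[g]'$ | 2 |
| $[g]'$, option | $(-1,-1)$ | $[g_1]$ | 0 |

The designated state of a check gate $g$ is $[g]'$. The initial state is the designated state of the root.

Set $\Phi(s_{\rm term})=0$. In every row, $\Phi$ equals the sum of the two rewards plus the expected potential of the successor. Hence every policy satisfies

$$u_A+u_P=2-\mathbb E[\Phi(\text{state in which the principal quits})],\tag{1}$$

where a trajectory without a quit contributes zero. Feasibility gives $u_A\ge0$, which proves (i). Call a policy *regular* if it quits only in the states $[g]'$ of option gates. By (1), a feasible policy has $u_P=2$ exactly when it is regular and $u_A=0$.

The histories on which a regular policy has a choice correspond to the option nodes of the unfolded circuit. Taking $\alpha$ to be the probability of continuing, we identify regular policies with fractional evaluations. Regular deterministic policies are then identified with evaluations.

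For a tree node that is a copy of $g$, let $v$ be its value times $2^{d(g)-\sigma}$. At constants, $|v|\le1$. At sums, $v$ is the average of the children's scaled values. So $|v|\le1$ everywhere. Backward induction through the table shows that the agent's onward utility is

$$1+v\ \text{ at }\langle v\rangle\text{ and at }[g],\qquad v\ \text{ at }[g]',$$

and that it is 1 at $\langle1\rangle'$ and 0 at $\langle-1\rangle'$.

Option nodes have $v\ge0$, so only the designated states can violate participation. A regular policy is therefore feasible exactly when all check nodes have nonnegative values. It has $u_A=0$ exactly when the root has value zero. This proves (ii) and (iii) for both exit sets. ∎

### 3.2 Enforcing Conditional Expectations

Let $b_1,\dots,b_k$ be independent fair bits, where $k\ge1$, and write $b_{\le t}=(b_1,\dots,b_t)$.

**Definition 5** (Staged programs). *A staged program has variables, each with a stage in $\{0,\dots,k\}$. An assignment makes each variable of stage $t$ a $\{0,1\}$-valued function of $b_{\le t}$. A term of stage $t$ has the form $2^e z$, where $e\ge0$ is an integer and $z$ is a variable of stage $t$, the bit $b_t$, or the constant 1.*

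*A constraint with stage $t$ and span $d$ has the form*

$$\mathbb E[A\mid b_{\le t}]=B,$$

*where $A$ is a nonempty sum of terms of stages $t,\dots,t+d$, and $B$ is a sum of terms of stage $t$. Its cost is its number of terms, plus $d$, plus its largest exponent. The size of the program is $k$, plus the number of variables, plus the total cost.*

A *solution* is an assignment that satisfies every constraint for all values of the bits. A *fractional* solution may take values in $[0,1]$. Constraints of span zero are ordinary linear equations within one stage.

**Lemma 6.** *Given a staged program of size $\sigma$, one can construct in polynomial time a simple stopping problem with $O(\sigma)$ states, in which no feasible policy has $u_P>2$, such that:*

*(i) a feasible deterministic policy attains 2 if and only if the program has a solution;*

*(ii) a feasible randomized policy attains 2 if the program has a fractional solution;*

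*(iii) if the program has a solution, and in every solution the vector of stage-$k$ variables takes at least $K$ distinct values, then every optimal deterministic policy needs memory $K/2$.*

*Call a stage active if it is stage 0 or the stage of a constraint. The same statements hold for an exit set whose depth is at most the number of active stages.*

*Proof.* **The encoding.** Number the constraints $1,\dots,J$ so that their stages satisfy $t_1\le\dots\le t_J$. Let constraint $j$ have sides $A_j,B_j$, span $d_j$, and cost $c_j$. Set $\delta_1=1$ and $\delta_{j+1}=2^{c_j+1}\delta_j$. Then

$$\sum_{i<j}\delta_i2^{c_i}<\delta_j.\tag{2}$$

Fix an assignment, possibly fractional. For a binary string $w$ of length at most $k$, evaluate the stage-$|w|$ terms of $A_j-B_j$ at $b_{\le|w|}=w$. Let $y_j(w)$ be their signed sum times $2^{t_j+d_j-|w|}$, or zero if there are no such terms. Define

$$T_j(u)=\sum_{w\supseteq u}y_j(w),\qquad Y(u)=\sum_{j=1}^J\delta_jT_j(u),$$

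where $w\supseteq u$ ranges over the extensions of $u$, including $u$ itself. For a $\{0,1\}$-valued assignment, every $T_j(u)$ is an integer. The definitions give four facts.

- **(F1)** If $|u|=t_j$, then $T_j(u)=2^{d_j}\,\mathbb E[A_j-B_j\mid b_{\le t_j}=u]$.
- **(F2)** If $|u|<t_j$, then $T_j(u)=T_j(u0)+T_j(u1)$.
- **(F3)** If $|u|>t_j$, then $T_j(u)\ge0$, because only terms of $A_j$ contribute.
- **(F4)** If $|u|\ge t_j$, then $|T_j(u)|\le2^{c_j}$, because a term with exponent $e$ contributes at most $2^{e+d_j}$ in absolute value.

**The circuit.** For $|u|=t<k$ we have $Y(u)=y(u)+Y(u0)+Y(u1)$, and for $t=k$ we have $Y(u)=y(u)$. Here

$$y(u)=\sum_j\delta_jy_j(u)=\gamma_{t,b}+\sum_{z\text{ of stage }t}\gamma_z\,z(u),$$

where $b$ is the last bit of $u$ (omitted when $t=0$). Each coefficient is a sum of signed powers of two, one for each term that contributes to it. All the exponents are nonnegative and $O(\sigma)$.

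We compute $y(u)$ by a tree of gates $L_{t,b}$. If $\gamma_z\ge0$, we represent $\gamma_zz$ by an option above a tree that computes $\gamma_z$, with $\alpha=z$. If $\gamma_z<0$, we write $\gamma_zz=\gamma_z+(1-z)|\gamma_z|$ and use an option with $\alpha=1-z$. Different trees $L_{t,b}$ share no gates. Now let

$$G_{k,b}=L_{k,b},\qquad G_{t,b}=L_{t,b}+(G_{t+1,0}+G_{t+1,1})\quad(t<k),$$

and put a check on top of $G_{t,b}$ whenever stage $t$ is active. Every path from the root to $G_{t,b}$ passes $2t$ sum gates, so this is a sum circuit, of size $O(\sigma)$.

The copies of $G_{t,0}$ and $G_{t,1}$ in the unfolded tree correspond to the strings $u$ of length $t$. Evaluations therefore correspond to assignments, and the copy for $u$ has value $Y(u)$. An evaluation is accepting exactly when

$$Y(\varnothing)=0\quad\text{and}\quad Y(u)\ge0\text{ whenever stage }|u|\text{ is active}.\tag{3}$$

**Solutions satisfy (3).** In a solution, fractional or not, (F1) and (F2) give $T_j(u)=0$ for $|u|\le t_j$. Together with (F3), this gives (3).

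**Assignments that satisfy (3) are solutions.** Take a $\{0,1\}$-valued assignment that satisfies (3). Let $Y_j(u)=\sum_{i\ge j}\delta_iT_i(u)$, which is an integer multiple of $\delta_j$.

If $|u|=t_j$, then (F4) and (2) give $|Y(u)-Y_j(u)|<\delta_j$. Since $Y(u)\ge0$, it follows that

$$Y_j(u)\ge0\qquad\text{whenever }|u|=t_j.\tag{4}$$

Also, by (F2),

$$Y_j(u)=\sum_{w\supseteq u,\ |w|=t_j}Y_j(w)\qquad\text{whenever }|u|\le t_j.\tag{5}$$

We show by induction on $j$ that $Y_j$ vanishes on all strings of length $t_j$. For $j=1$, this follows from $Y_1(\varnothing)=Y(\varnothing)=0$, (4), and (5).

Suppose it holds for $j$, and let $|u|=t_j$. Then $\delta_jT_j(u)=-Y_{j+1}(u)$, where $Y_{J+1}=0$. The right side is a multiple of $\delta_{j+1}$. By (F4), the left side is smaller than $\delta_{j+1}$ in absolute value. So both sides are zero. By (F1), constraint $j$ holds at $u$. If $j<J$, then (4) and (5) show that $Y_{j+1}$ vanishes on every extension of $u$ of length $t_{j+1}$. This completes the induction and shows that every constraint holds.

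**Conclusion.** Lemma 4 now gives (i), (ii), and the statement about exit sets. For (iii), note that an optimal deterministic policy attains 2, so it defines a solution. The values of the stage-$k$ variables at $u$ are the policy's choices after it reaches the copy of $G_{k,b}$ for $u$. These choices are determined by $b$ and the memory state on arrival. Hence $K\le2|Q|$. ∎

### 3.3 PSPACE-Completeness

**Theorem 7.** *DETPLAN is PSPACE-complete, even for simple stopping problems. For these problems, it is also PSPACE-complete to decide whether the deterministic and randomized optima are equal. Unless P = PSPACE, their deterministic optimum cannot be approximated to an additive $\varepsilon$ in time $\mathrm{poly}(n,\log(1/\varepsilon))$.*

*Proof.* Membership follows from Proposition 2(a) and the fact that the randomized optimum is computable in polynomial time.

For hardness, we reduce from the truth of quantified Boolean formulas in 3-CNF, which is PSPACE-complete (Stockmeyer and Meyer 1973). First add two innermost existential variables. Replace each clause by the four clauses obtained by appending one literal of each new variable. This preserves truth. The result is a formula with variables $x_1,\dots,x_k$, in quantifier order, in which every clause has at most five literals and at least two existential ones.

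The program has stage-$k$ variables $z_i$ and $\bar z_i$ for each $i$, with $z_i+\bar z_i=1$. They represent the two literals of $x_i$. For each clause, we require

$$\text{(sum of the variables of its literals)}=1+\xi_1+\xi_2+\xi_3+\xi_4,$$

with four new stage-$k$ variables $\xi_1,\dots,\xi_4$. This equation can be satisfied exactly when the clause is true. For each existential $x_i$, we add a variable $a_i$ of stage $i$. Finally, we require

$$\mathbb E[z_i\mid b_{\le i}]=\begin{cases}b_i&\text{if }x_i\text{ is universal},\\ a_i&\text{if }x_i\text{ is existential}.\end{cases}$$

A $\{0,1\}$-valued random variable whose mean is 0 or 1 is constant. So these constraints say that $z_i=b_i$ or $z_i=a_i$, respectively, on every outcome.

A winning strategy for the existential player thus gives a solution. Conversely, a solution gives a winning strategy once we fix the unused bits at existential positions to zero. By Lemma 6, the deterministic optimum is 2 if the formula is true, and less than 2 otherwise.

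The program always has a fractional solution. Take $z_i=b_i$ for universal variables and $z_i=a_i=1/2$ for existential ones. Every clause sum then lies in $[1,5]$, so the slack variables can be chosen in $[0,1]$. The randomized optimum is therefore always 2, which proves the second claim.

For the third claim, the utility of a deterministic policy is a multiple of $2^{-n}$. An approximation with $\varepsilon=2^{-n}/3$ would therefore decide the formula. ∎

### 3.4 A Nearly Optimal Memory Lower Bound

The constraints above can force the last stage to reproduce all $k$ bits. But each of them has span up to $k$, so they give only a memory bound of $2^{\Omega(\sqrt n)}$. To do better, we copy a whole block of bits with just two constraints, on its first and second moments. We merge the blocks as in a binary indexed tree (Fenwick 1994).

**Theorem 8.** *For all sufficiently large $n$, there is a simple stopping problem with at most $n$ states in which every optimal deterministic policy needs memory $2^{\Omega(n/\log^3n)}$.*

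*Proof.* Let $k\ge2$ be a power of two. For $1\le t\le k$, let $\ell(t)$ be the largest power of two that divides $t$, and let $I_t=\{t-\ell(t)+1,\dots,t\}$. For $t<k$, put $t^+=t+\ell(t)$. Then $t^+\le k$ and $\ell(t^+)\ge2\ell(t)$, so $I_t\subseteq I_{t^+}$.

Stage $t$ has a variable $z_{t,i}$ for each $i\in I_t$, and the constraint $z_{t,t}=b_t$. For $t<k$, consider the two $\ell(t)$-bit numbers

$$X_t=\sum_{i\in I_t}2^{t-i}z_{t,i},\qquad X_t'=\sum_{i\in I_t}2^{t-i}z_{t^+,i}.$$

We require

$$\mathbb E[X_t'\mid b_{\le t}]=X_t,\qquad \mathbb E[(X_t')^2\mid b_{\le t}]=X_t^2.\tag{6}$$

To write the squares as sums of terms, we compute their binary digits with Boolean circuits, one at stage $t$ and one at stage $t^+$. Two $\ell$-bit integers can be multiplied by a Boolean circuit of size $O(\ell\log\ell\log\log\ell)$ (Schönhage and Strassen 1971), and we may assume that all its gates are NAND gates. A NAND gate with inputs $p,q$ and output $r$ is expressed by the equation $p+q+2r=2+\xi$, with a new variable $\xi$.

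The two circuits for $t$ thus add $O(\ell(t)\log^2k)$ to the size of the program. The constraints (6) have span $\ell(t)$ and cost $O(\ell(t))$. Since $\sum_t\ell(t)=O(k\log k)$, the program has size $O(k\log^3k)$.

Setting $z_{t,i}=b_i$ and evaluating the Boolean circuits gives a solution. In any solution, (6) says that $X_t'$ has conditional mean $X_t$ and conditional variance zero. Hence $z_{t^+,i}=z_{t,i}$ for all $i\in I_t$. The sequence $i,i^+,(i^+)^+,\dots$ reaches $k$, and following it gives $z_{k,i}=b_i$ for every $i$.

The stage-$k$ variables therefore take $2^k$ distinct values. By Lemma 6, memory $2^{k-1}$ is needed on an instance with $O(k\log^3k)$ states. Choose the largest $k$ for which this instance has at most $n$ states. ∎

## 4 Limiting the Opportunities to Leave

The constructions of Section 3 use participation constraints at many successive stages. We show that this is necessary with fair coins, but not with arbitrary probabilities.

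### 4.1 Fair Coins

**Theorem 9.** *Consider a fair-coin MDP with input length $N$ and exit depth at most $\kappa$, where $\kappa\ge1$. For every feasible deterministic policy, there is a feasible controller with the same two utilities and $N^{O(\kappa)}$ memory states. For each fixed $\kappa\ge1$, DETPLAN on these MDPs is NP-complete.*

*Proof.* Call a utility pair *attainable at $s$* if it is achieved by a deterministic policy that starts at $s$ and satisfies participation in all later exit states. Let $\kappa(s)$ be the largest number of nonterminal exit states strictly after $s$ on a path. We show by induction on $\kappa(s)$ that each attainable pair is attained by a controller with at most $\Lambda^{\kappa(s)+1}$ memory states, for a fixed polynomial $\Lambda=\Lambda(N)$.

Take a policy that attains the pair. Cut each branch of its history tree at the first exit state or terminal state after $s$. Label each inner node by its action, and each leaf by its onward utility pair.

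The *type* of a node consists of its state, its level $t$, and the number $f$ of coin flips that lead to it. There are at most $n^3$ types. The type determines whether the node is a leaf, and it determines the node's probability $2^{-f}$. So the utilities at the root depend only on how many nodes of each type carry each label.

**Reducing the number of labels.** Fix a leaf type. After multiplication by $D^n$, as in Proposition 2, its labels are integer vectors with entries bounded by some $R=2^{\mathrm{poly}(N)}$. Consider all multisets that use only these labels and have the same cardinality and sum as the original one. Choose one with the least number $\rho$ of distinct labels.

Suppose $2^\rho>(\rho+1)(2\rho R+1)^2$. Then two different subsets of the $\rho$ labels have the same cardinality and sum. After removing their intersection, they are disjoint and nonempty. We can repeatedly replace one copy of each label in the first subset by one copy of each label in the second, until some label disappears. This contradicts the choice of $\rho$. Hence $\rho=O(\log R)=\mathrm{poly}(N)$. We use these new label counts for every leaf type.

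**Sorting the labels.** Rebuild the tree one level at a time. Order the nodes of a level lexicographically by their sequences of states. Within each type, assign the labels in consecutive runs, one run per label, with the prescribed counts.

The numbers of nodes of each type on the next level depend only on these counts, so they are unchanged and the construction can continue. The utilities at the root are also unchanged. Mark the first node of every run. The number of marks is bounded by a fixed polynomial $\mu=\mu(N)$.

**The controller.** The controller stores $t$ and $f$. For each marked node of level at least $t$, it also stores whether the current node is before, equal to, or after that node's ancestor at level $t$. These ancestors are linearly ordered, so for a given $t$ the comparisons take at most $2\mu+1$ joint values. They can be updated from the next state, and they identify the run of the current node, and hence its label.

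At a nonterminal leaf with state $s'$, the label is attainable at $s'$ and gives the agent nonnegative utility. Also $\kappa(s')<\kappa(s)$. There we hand over to the controller given by induction. At most $\mu$ such controllers are used, so the total memory is at most

$$n^2(2\mu+1)+\mu\Lambda^{\kappa(s)}\le\Lambda^{\kappa(s)+1},\qquad\text{for }\Lambda=n^2(2\mu+1)+\mu.$$

If $\kappa(s)=0$, no handover occurs, which gives the base case. Taking $s=s_{\rm init}$ proves the memory bound.

For fixed $\kappa$, the controller is a certificate of polynomial size. It can be verified by backward induction over the reachable pairs of a state and a memory state. NP-hardness already holds for exit depth one: apply Lemma 6 to the literal and clause equations of a CNF formula, all placed at stage 0. ∎

The exponent in Theorem 9 is tight up to a constant factor.

**Theorem 10.** *Fix $\kappa\ge1$. For infinitely many $n$, there is a simple stopping problem with $n$ states and an exit set of depth at most $\kappa+1$ in which every optimal deterministic policy needs memory $\Omega((n/\log n)^\kappa)$.*

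*Proof.* Let $q=2^r$ and $k=\kappa r$. For $1\le i\le\kappa$ and $1\le a\le q$, take a variable $x_{i,a}$ of stage $ir$ and a variable $z_{i,a}$ of stage $k$. Require

$$\mathbb E[q\,x_{i,a}\mid b_{\le(i-1)r}]=1,\qquad \sum_{a=1}^qx_{i,a}=1,\qquad \mathbb E[z_{i,a}\mid b_{\le ir}]=x_{i,a}.$$

Given $b_{\le(i-1)r}$, the first two constraints say that the $q$ outcomes of the next $r$ bits select the $q$ indices $a$ bijectively. The third copies the selection to stage $k$. So solutions exist, and in each of them the stage-$k$ variables take $q^\kappa$ distinct values.

There are $\kappa+1$ active stages, and the program has size $O(\kappa^2q\log q)$. Lemma 6 gives an instance with $q\le n=O(q\log q)$ states that needs memory $q^\kappa/2$. ∎

### 4.2 Arbitrary Probabilities

The proof of Theorem 9 exchanges histories that have equal probability. With biased coins, the probability of a history can itself record what happened along it.

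**Theorem 11.** *With arbitrary rational transition probabilities, DETPLAN is PSPACE-complete even when $\mathcal E=\{s_{\rm init}\}$ and $r_P=-r_A$.*

*Proof.* Membership is Proposition 2(a). For hardness, take a quantified CNF formula with $k$ variables, of which $k_\forall$ are universal, and $m$ clauses. Give the $2k$ literals distinct indices $e(\ell)\in\{2k+1,\dots,4k\}$. Let $M=2^p$ be the least power of two with $M\ge4m4^k$.

We specify the agent's rewards, and all unspecified rewards are zero. The only action at $s_{\rm init}$ pays him $1/4$. Three phases follow.

1. For $j=0,\dots,4kp$, the principal chooses between the rewards $0$ and $-2^jM$. The total is $-MJ$, where $J$ is any integer of her choice with $0\le J<2M^{4k}$.
2. The variables are set in quantifier order, by the principal if existential and by a fair coin if universal. Each setting leads to a state for the literal $\ell$ that has just become false. From this state the process ends with probability $M^{-e(\ell)}$, and otherwise goes on.
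3. For each clause in turn, the principal picks one of its literals $\ell$, and the agent receives $2^kM^{e(\ell)}$.

This MDP has polynomial size. Let $X$ be the agent's expected reward from the three phases. A policy is feasible and has $u_P\ge-1/2$ exactly when $|X|\le1/4$.

Fix a deterministic policy. Each outcome $\omega$ of the universal coins determines, if the process survives, a set $F_\omega$ of $k$ false literals and a pick $\ell_{\omega,c}$ for each clause $c$. The expected reward from phase 3 is

$$W=2^{k-k_\forall}\sum_\omega\sum_{c=1}^mM^{e(\ell_{\omega,c})}\prod_{\ell\in F_\omega}\bigl(1-M^{-e(\ell)}\bigr).$$

Expanding the products gives $W=\sum_iC_iM^i$ with integers $C_i$, where $\sum_i|C_i|\le m4^k\le M/4$.

Any two indices sum to more than $4k$. So a monomial has exponent zero exactly when the product contributes the single literal $\ell_{\omega,c}$. Therefore

$$C_0=-2^{k-k_\forall}\,\bigl|\{(\omega,c):\ell_{\omega,c}\in F_\omega\}\bigr|.$$

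In particular, some policy has $C_0=0$ if and only if the formula is true.

Write $W=MI+C_0+\eta$, where $I=\sum_{i\ge1}C_iM^{i-1}$ is an integer and $|\eta|\le1/4$. Then

$$X=M(I-J)+C_0+\eta.$$

If $C_0\ne0$, then $M(I-J)+C_0$ is a nonzero integer, because $|C_0|\le M/4$. So $|X|\ge3/4$.

If $C_0=0$, then $0\le W\le m2^kM^{4k}$ implies $0\le I\le M^{4k}$. The principal can choose $J=I$ and keep her later choices, which gives $|X|\le1/4$. ∎

## 5 Application: Commitment in Turn-Taking Games

In a *turn-taking acyclic stochastic game*, each nonterminal state is controlled by one of two players, the leader or the follower. The leader commits to a history-dependent strategy, which may be randomized. The follower then plays a best response, breaking ties in her favor. If the leader can also send correlated recommendations to the follower, her optimal commitment can be computed in polynomial time (Zhang, Cheng, and Conitzer 2023).

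Without recommendations, she cannot run a lottery over the follower's moves. We use this by handing the choices in our construction to the follower.

**Theorem 12.** *In two-player turn-taking acyclic stochastic games without correlation, it is PSPACE-hard to decide whether the leader has a commitment that gives her utility at least 2. This holds with fair coins and rewards in $\{-1,0,1\}$, and for both pure and randomized commitments.*

*Proof.* Take the circuit built for Theorem 7 and its stopping problem from Lemma 4. The principal becomes the leader, and the agent becomes the follower. We make two changes.

- For each option gate $g$, delete $[g]'$. At $[g]$, the follower now chooses between moving to $\langle0\rangle$, which means $\alpha=0$, and moving to $[g_1]$, which means $\alpha=1$. Both moves have zero rewards.
- In front of every other nonterminal state $s$, insert a state in which the follower either quits or passes to $s$, again with zero rewards.

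Give each inserted state the potential of the state it precedes. Equation (1) still holds, now counting quits by either player, and every nonterminal state has positive potential. The follower can secure 0 by quitting at once. So against any best response the leader gets at most 2, with equality exactly when the follower gets 0 and nobody quits with positive probability.

Suppose some commitment gives the leader 2. A randomized best response is a mixture of pure best responses, so some pure best response also gives her 2. Since nobody quits, its choices at the option nodes define an evaluation, and the follower's onward utilities are those computed in Lemma 4. The root has value zero. Every check node has a nonnegative value, since it is reached with positive probability and the follower could quit there. So the evaluation is accepting.

Conversely, fix an accepting evaluation. The leader commits to continue as long as the follower's choices agree with it, and to quit at her first move after any disagreement. This is a pure strategy. Complying gives the follower nonnegative onward utility at each of his moves, while deviating gives him onward utility zero. So complying is a best response, and it gives the leader 2.

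Thus the leader can obtain 2 exactly when the circuit has an accepting evaluation, that is, exactly when the quantified formula is true. ∎

## 6 Future Directions

Can the factor $\log^3n$ in Theorem 8 be removed? What is the complexity of deterministic planning when decisions are definitive, the exit depth is one, and probabilities are arbitrary? The reduction in Theorem 11 does not settle this case, because its existential choices are not definitive decisions.

It would also be interesting to understand deterministic policies for the screening problem of Zhang, Cheng, and Conitzer (2022a). That problem has definitive decisions, but its transitions are fixed by a few parameters, and our reductions do not apply to it. By Theorem 7, unless P = PSPACE, an efficient exact algorithm would have to use structure beyond definitive decisions.
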